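# Minimax Paired Test of Matrix Graphs and Sharp Thresholds for the Benefit of Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brain networks are often compared by scanning the same subjects twice. Existing theory shows how to correct a test for the dependence between the scans, but not how much can be gained from it. We determine the minimax rate for the change of a partial correlation in the paired matrix normal model, with $n$ subjects, $p$ regions, $q$ time points and unknown, unstructured temporal covariances. The rate is governed by the gaps $1-\tau_l$, where the $\tau_l$ are the temporal canonical correlations between the scans. If $2q<np$, the effective sample size is $nq$ divided by the harmonic mean of the gaps. If $q<np<2q$, it is $nq$ divided by the $(2q-np)$th smallest gap. If $np<q$, it is $nq$, however strong the dependence. The existing variance-corrected test is governed by the arithmetic mean of the gaps, and can lose a polynomial factor. We construct a polynomial-time test that attains the optimal rate without knowing the gaps, and that asymptotically controls the false discovery rate.

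**Keywords:** Brain connectivity analysis; Canonical correlation; Matrix-variate normal distribution; Minimax rate; Multiple testing; Partial correlation; Phase transition.

## 1 Introduction

Many studies of brain connectivity ask whether a treatment, a task or a disease has altered the interactions between brain regions. Each scan is a region by time matrix, and the network is described by the partial correlations between regions. Scanning the same subjects twice is meant to make small changes visible. How small a change this design can reveal is therefore a basic question.

For independent samples, network inference is well developed. Ren and others (2015) showed that the minimax rate for one entry of an $s$-sparse precision matrix from $N$ observations is $N^{-1/2}+s\log p/N$. Xia and others (2015), Liu (2017) and Kim and others (2021) proposed two-sample tests, and Zhao and others (2024) gave minimax bounds for estimating a differential network. Matrix-valued data were treated by Chen and Liu (2015), Xia and Li (2017, 2019) and Liu and others (2024).

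The closest work is that of Ye, Xia and Li (2019), who introduced the paired matrix normal model. They estimate each network from its own scans, and then correct the variance of the difference. Their theory concerns false discovery rate (FDR) control when $q=o\{np/(\log p)^2\}$, and they leave the analysis of power open. To our knowledge, neither a lower bound nor an optimal procedure is available for this model.

In this article we obtain both, and there are two main findings. First, correcting the variance is not enough. The information about a change is concentrated in the temporal directions along which the two scans nearly agree. An optimal test whitens each scan by its conditional temporal covariance given the other scan. This improves the rate of convergence, and not only the constant.

Second, these directions can be used only when there are enough subjects to locate them, and the transition is abrupt. Suppose the scans agree to within $\epsilon\ge(nq)^{-1/2}$ along $r\asymp q$ unknown temporal directions. Then the optimal error falls from $(nq)^{-1/2}$ to $\epsilon(nq)^{-1/2}$ as $np$ crosses $2q-r$.

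Several ingredients come from earlier work. The gain from pairing in a comparison of two variances goes back to Pitman (1939) and Morgan (1939). The regression of a pair of nodes on the rest, and the sparse prior in one of our lower bounds, follow Ren and others (2015). Fitting a baseline and then a contrast is familiar from transfer learning (Li and others, 2022). The degeneracy of sample canonical correlations when $2q>np$ is classical (Wachter, 1980). Lemma 1 splits a spectrum into a head and a tail, as in Bartlett and others (2020) and Hinrichs and others (2021).

Section 2 formulates the problem and constructs the test. Section 3 states the upper and lower bounds, and Section 4 gives examples and limitations. Conditions and proofs are in the appendix.

## 2 Paired test

### 2.1 Problem formulation

We observe $n$ independent copies $(X_k^{(1)},X_k^{(2)})$ of a centered, jointly Gaussian pair of $p\times q$ matrices with
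$$
\operatorname{cov}\{X^{(t)}_{il},X^{(t')}_{jl'}\}=(\Sigma_{tt'})_{ij}(\Gamma_{tt'})_{ll'},\qquad t,t'\in\{1,2\}. \tag{1}
$$
This is the model of Ye, Xia and Li (2019). Write $\Sigma_t=\Sigma_{tt}$, $\Gamma_t=\Gamma_{tt}$ and $\Omega_t=\Sigma_t^{-1}$. The partial correlations and their changes are
$$
\rho_{t,ij}=-\frac{(\Omega_t)_{ij}}{\{(\Omega_t)_{ii}(\Omega_t)_{jj}\}^{1/2}},\qquad \delta_{ij}=\rho_{1,ij}-\rho_{2,ij}.
$$
We wish to estimate $\delta_{ij}$ and to test $H_{0,ij}:\delta_{ij}=0$ for all $i<j$.

Constants can be moved between the two factors in (1). We use this freedom to arrange that $\operatorname{tr}\Sigma_t=p$, and that the block matrices $\boldsymbol\Sigma=(\Sigma_{tt'})$ and $\Gamma=(\Gamma_{tt'})$ are positive semidefinite. The latter is possible because the operator norms of $\Sigma_1^{-1/2}\Sigma_{12}\Sigma_2^{-1/2}$ and $\Gamma_1^{-1/2}\Gamma_{12}\Gamma_2^{-1/2}$ have product at most one. The singular values $\tau_1\ge\dots\ge\tau_q$ of the second matrix are the temporal canonical correlations.

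Fix $K\ge2$, and let $0<\epsilon^2\le\omega_1\le\dots\le\omega_q\le4K$. Let $\mathcal P$ be the class of distributions having such a representation with the following properties.

- The eigenvalues of $\Sigma_t$ and $\Gamma_t$ lie in $[1/K,K]$, and each row of $\Omega_t$ has at most $s$ nonzero entries.
- The spatial discrepancy satisfies $\|\Sigma_1+\Sigma_2-\Sigma_{12}-\Sigma_{21}\|\le\epsilon^2$.
- The temporal gaps satisfy $1-\tau_l\le\omega_l$ for $l=1,\dots,q$.

Here $\|\cdot\|$ is the operator norm. The numbers $\epsilon$ and $\omega_l$ may tend to zero at any speed. When they all equal $4K$, the last two requirements are void. No banding, stationarity or alignment of time points is assumed.

The next proposition shows where the information about a change lies. In it, $\boldsymbol\Sigma$ need not be positive semidefinite.

**Proposition 1.** *In (1), let $\Sigma_1=\Sigma+\Delta$, $\Sigma_2=\Sigma-\Delta$ and $\Sigma_{12}=\sigma\Sigma$, where $0<\sigma\le1$ and $\sigma\tau_1<1$. An invertible linear map depending only on $(\Gamma,\sigma)$ turns the data of one subject into $2q$ independent vectors with distributions*
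$$
N(0,\Sigma\pm\kappa_l\Delta),\qquad \kappa_l=(1-\sigma^2\tau_l^2)^{-1/2},\quad l=1,\dots,q .
$$

Thus pairing magnifies the change by $\kappa_l$ in the $l$th canonical direction. Take $\sigma=1$ and put $H=\sum_l(1-\tau_l^2)^{-1}$. At $\Delta=0$ the Fisher information for $\Delta$ equals that of $2nH$ observations from $N(0,\Sigma+\Delta)$. The Cramér–Rao bound for $\delta_{ij}$ is therefore
$$
2(1-\rho_{1,ij}^2)^2/(nH). \tag{2}
$$
In comparison, when $\Sigma=I$, Proposition 1 of Ye, Xia and Li (2019) gives their statistic the variance $2\sum_l(1-\tau_l^2)/(nq^2)$. This exceeds (2) by the ratio of the arithmetic mean to the harmonic mean of the numbers $1-\tau_l^2$.

### 2.2 Temporal weights

The procedure uses $K$ and $\epsilon$, but neither $s$ nor the $\omega_l$. Fix $\eta\in(0,1/4)$. Split the subjects into groups $\mathcal I_0,\dots,\mathcal I_3$, of sizes $n_0,\dots,n_3\ge\eta n$, and set $m=\lfloor(1-\eta)n_0p\rfloor$.

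Stack the matrices $[X_k^{(1)},X_k^{(2)}]$, $k\in\mathcal I_0$, into an $n_0p\times2q$ matrix $\mathbf X$, and let $\hat\Gamma=\mathbf X^{\top}\mathbf X/(n_0p)$. Write $\lambda_m$ for the $m$th largest eigenvalue, with $\lambda_m=0$ if $m>2q$. Define
$$
\tilde\Gamma=\begin{cases}\hat\Gamma+\{\epsilon^2+\lambda_m(\hat\Gamma)\}I,&m>q,\\ I,&m\le q,\end{cases}
\qquad T=\operatorname{tr}\tilde\Gamma^{-1},\qquad v=\frac1{nT}.
$$
Let $V_1,V_2$ be the diagonal $q\times q$ blocks of $\tilde\Gamma^{-1}$. Each $V_t$ is a regularized estimate of the inverse conditional temporal covariance of scan $t$ given the other scan.

The noise in the two scans cancels only if they receive nearly equal total weight. We enforce this with the group $\mathcal I_1$. Put
$$
\gamma=\frac1{n_1p}\sum_{k\in\mathcal I_1}\operatorname{tr}\big\{X_k^{(1)}V_1X_k^{(1)\top}-X_k^{(2)}V_2X_k^{(2)\top}\big\},\qquad
g_t=\frac1{n_1p}\sum_{k\in\mathcal I_1}\|X_k^{(t)}\|_F^2 ,
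$$
and define the weights
$$
W_1=V_1+\max(-\gamma,0)\,g_1^{-1}I,\qquad W_2=V_2+\max(\gamma,0)\,g_2^{-1}I .
$$

### 2.3 Test statistic

For $t=1,2$, let $\bar S_t$ be $\sum_{k\in\mathcal I_t}X_k^{(t)}X_k^{(t)\top}$ and let $\hat S_t$ be $\sum_{k\in\mathcal I_2}X_k^{(t)}W_tX_k^{(t)\top}$, each rescaled to have trace $p$. Put $\hat D=\hat S_1-\hat S_2$.

Fix $i<j$. Let $\mathcal L(S,g,\lambda)$ minimize $\frac12\beta^\top S\beta-g^\top\beta+\lambda|\beta|_1$ subject to $\beta_i=\beta_j=0$, and set it to zero if there is no minimizer. For $a\in\{i,j\}$ and a large constant $C_0$, define
$$
\hat u_{1a}=e_a-\mathcal L\big(\bar S_1,\bar S_1e_a,C_0\sqrt{\log p/(nq)}\big),\qquad
\hat u_{2a}=\hat u_{1a}+\Pi\,\mathcal L\big(\bar S_2,\hat D\hat u_{1a},C_0\sqrt{v\log p}\big).
$$
Here $\Pi$ is the projection onto the Euclidean ball of radius $C_0\epsilon$. With $\hat U_t=(\hat u_{ti},\hat u_{tj})$, form the weighted residual covariances
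$$
R_t^{(k)}=\hat U_t^\top X_k^{(t)}W_tX_k^{(t)\top}\hat U_t,\qquad \hat R_t=n_3^{-1}\sum_{k\in\mathcal I_3}R_t^{(k)} .
$$
For a symmetric $2\times2$ matrix let $f(R)=R_{12}/(R_{11}R_{22})^{1/2}$. The estimator $\hat\delta_{ij}$ is $f(\hat R_1)-f(\hat R_2)$, truncated to $[-C_0\epsilon,C_0\epsilon]$. The test statistic is $Z_{ij}=\hat\delta_{ij}/\hat\sigma_{ij}$, where
$$
\hat\sigma_{ij}=\frac1{n_3}\Big(\sum_{k\in\mathcal I_3}\hat\psi_k^2\Big)^{1/2}+\frac{v^{1/2}}{(\log p)^{1/4}},\qquad
\hat\psi_k=\langle\nabla f(\hat R_1),R_1^{(k)}\rangle-\langle\nabla f(\hat R_2),R_2^{(k)}\rangle .
$$
The second term of $\hat\sigma_{ij}$ guards against a degenerate variance.

### 2.4 Multiple testing

We use the step-up rule of Benjamini and Yekutieli (2001). Let $\ell=p(p-1)/2$, $L_\ell=\sum_{r\le\ell}1/r$ and $P_{ij}=2\{1-\Phi(|Z_{ij}|)\}$. Find the largest $r\ge0$ such that at least $r$ of the $P_{ij}$ are at most $\alpha r/(\ell L_\ell)$, and reject the corresponding hypotheses.

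## 3 Theory

Conditions (A1)–(A4) are listed in Appendix A. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$, $\eta$ and $C_0$.

Set $\omega_l=0$ for $l\le0$ and $\omega_l=4K$ for $l>q$. For an integer $m$, define the effective sample size
$$
N_m=n\sum_{l=1}^q\frac1{\max(\omega_l,\ \omega_{2q+1-m})},
$$
which is nondecreasing in $m$. Define the rate
$$
\varrho(N,x)=\min\Big\{\epsilon,\sqrt{\frac xN}\Big\}+\sqrt{\frac{s\log p}{nq}}\ \min\Big\{\epsilon,\sqrt{\frac{s\log p}N}\Big\}.
$$
The first theorem bounds the error of the estimator.

**Theorem 1.** *Suppose (A1) holds, and let $m$ be as in Section 2.2. For every distribution in $\mathcal P$, every $i<j$ and every $1\le x\le3\log p$,*
$$
\mathbb P\{|\hat\delta_{ij}-\delta_{ij}|>C\varrho(N_m,x)\}\le Ce^{-x}.
$$

The next theorem gives lower bounds for estimation and for multiple testing.

**Theorem 2.** *Suppose (A1) holds, and let $m_+=\lceil(1+\eta)np\rceil$.*

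*(i) Under (A2), every estimator $\tilde\delta$ satisfies*
$$
\sup_{\mathcal P}\mathbb P\{|\tilde\delta-\delta_{12}|\ge c\varrho(N_{m_+},1)\}\ge1/4 .
$$

*(ii) For each $\beta>0$ there is $c_\beta>0$ such that the following holds for large $p$. For any procedure with FDR at most $\alpha$ throughout $\mathcal P$, some distribution in $\mathcal P$ has exactly one changed edge, of size $c_\beta\min\{\epsilon,(\log p/N_{m_+})^{1/2}\}$, and the procedure finds it with probability at most $\alpha+\beta$.*

*If $m_+>2q$, both statements remain true when $\Gamma$ is known.*

Let $\varrho^*$ be the minimax error, defined as the infimum of all $y$ for which some estimator has $\sup_{\mathcal P}\mathbb P(|\tilde\delta-\delta_{12}|>y)\le1/5$.

**Corollary 1.** *If (A1) and (A2) hold and $n\ge8/\eta$, then*
$$
c\,\varrho\big(N_{\lceil(1+\eta)np\rceil},1\big)\ \le\ \varrho^*\ \le\ C\,\varrho\big(N_{\lfloor(1-\eta)np\rfloor},1\big).
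$$

The two bounds are the same expression, up to constants and an arbitrarily small relative change in $np$. Away from the boundaries between regimes, the effective sample size has the following order.

| Regime | Effective sample size |
|---|---|
| $2q<np$ | $n\sum_l\omega_l^{-1}$ |
| $q<np<2q$ | $nq/\omega_l$, at $l=2q-(1\pm\eta)np$ |
| $np<q$ | $nq$ |

In the first regime, ignorance of $\Gamma$ does not affect the rate. In the second, the $2q-np$ smallest gaps are no more useful than the largest among them. In the third, the effective sample size is that of independent scans. When $\epsilon\asymp1$, the rate reduces to $(nq)^{-1/2}+s\log p/(nq)$, in agreement with Ren and others (2015).

The last theorem shows that the test is calibrated and attains the detection rate in Theorem 2(ii).

**Theorem 3.** *Suppose (A1) and (A3) hold, and fix $\alpha\in(0,1)$.*

*(i) Uniformly over $\mathcal P$, the procedure of Section 2.4 has $\mathrm{FDR}\le\alpha+o(1)$.*

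*(ii) Uniformly over $\mathcal P$, with probability tending to one, it rejects every $H_{0,ij}$ with $|\delta_{ij}|\ge C(\log p/N_m)^{1/2}$.*

*(iii) If (A4) also holds, then $(\hat\delta_{ij}-\delta_{ij})/\hat\sigma_{ij}\to N(0,1)$ in distribution, and*
$$
\hat\sigma_{ij}^2=\{1+o_p(1)\}\,\frac{2(1-\rho_{1,ij}^2)^2}{n_3H}.
$$

In part (iii) the ratio $n_3/n$ may be any constant below one. The variance therefore comes arbitrarily close to the bound (2), which applies even when $\Gamma$ is known.

## 4 Examples and limitations

In both examples we take $s\log p\le(nq)^{1/2}$, so that the second term of $\varrho$ does not affect the order, and $(nq)^{-1/2}\le\epsilon\le1$.

**Shared temporal components.** Let $\omega_l=\epsilon^2$ for $l\le r$ and $\omega_l=1$ for $r<l\le q$, where $r\asymp q$. This describes scans that share $r$ stimulus-driven components with unknown time courses. Corollary 1 gives
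$$
\varrho^*\asymp\begin{cases}\epsilon\,(nq)^{-1/2},& np\ge(1+2\eta)(2q-r),\\ (nq)^{-1/2},& np\le(1-2\eta)(2q-r).\end{cases}
$$
If $r=q/2$ and the other canonical correlations vanish, the variance-corrected statistic has standard error of order $(nq)^{-1/2}$. This is so for every $n$, including the range $q=o\{np/(\log p)^2\}$ for which that test was designed.

**A peak in coherence.** Let $\omega_l=\max\{\epsilon^2,(l/q)^2\}$ with $q\epsilon\ge1$. This describes scans whose coherence has a smooth peak near one. Here $\sum_l\omega_l^{-1}\asymp q/\epsilon$. The minimax error has order $\{\epsilon/(nq)\}^{1/2}$ above the threshold $np=2q$, and order $(nq)^{-1/2}$ below it.

**Limitations.** The bound $\epsilon$ must be supplied. We do not resolve the rate inside the windows of relative width $\eta$ around the thresholds. When $2q>np$, the lower bound uses the fact that $\Gamma_1$ and $\Gamma_2$ are unstructured, and the answer may differ if they are known. The study is theoretical, and we report no numerical experiments.

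# Appendix

## A Regularity conditions

The tuning constant $C_0$ is sufficiently large in terms of $K$ and $\eta$.

**(A1)** $p\ge C$, $s\ge3$ and $s\log p\le c\,nq$, for a sufficiently large $C$ and a sufficiently small $c$.

**(A2)** Either $s\le p^{1/2-\eta}$ or $s\log p\le(nq)^{1/2}$.

**(A3)** $p\to\infty$, $n/(\log p)^3\to\infty$, $s(\log p)^{3/2}\le(nq)^{1/2}$ and $N_m\epsilon^2\ge(\log p)^3$.

**(A4)** $q=o(np)$ and $\epsilon^2=o(1-\tau_1)$.

Condition (A1) is the usual requirement for sparse regression. Condition (A2) is used only to show that the second term of $\varrho$ is unavoidable. Since $|\delta_{ij}|\le C\epsilon$ on $\mathcal P$, the last part of (A3) asks, up to logarithms, that the class contain detectable changes.

## B Technical lemmas

We use four published facts.

**(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+y$ of $\sqrt a$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001).

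**(F2)** For a standard Gaussian vector $\xi$, we have $|\xi^\top Q\xi-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt y+\|Q\|y)$ with probability at least $1-2e^{-y}$ (Rudelson and Vershynin, 2013). In particular, standardized Gaussian quadratic forms have uniformly bounded moments of each order.

**(F3)** Let $S$ be the sample second moment of $N$ independent $N(0,\Sigma)$ vectors. With probability at least $1-Ce^{-cN}$, all vectors $h$ satisfy
$$
(h^\top Sh)^{1/2}\ge\tfrac14|\Sigma^{1/2}h|-9(\max_a\Sigma_{aa}\log p/N)^{1/2}|h|_1
$$
(Raskutti and others, 2010).

**(F4)** Let $Y_1,\dots,Y_N$ be i.i.d. and centered, with bounded standardized third absolute moment. Then, for $0\le y\le cN^{1/6}$,
$$
\mathbb P\Big\{\sum Y_k\ge y\big(\sum Y_k^2\big)^{1/2}\Big\}=\{1-\Phi(y)\}\big[1+O\{(1+y)^3N^{-1/2}\}\big]
$$
(Jing and others, 2003).

Let $A_1,A_2$ be the block rows of $\boldsymbol\Sigma^{1/2}$, and let $B_1,B_2$ be the block columns of $\Gamma^{1/2}$. We may write
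$$
X_k^{(t)}=A_t\Xi_kB_t,\qquad \|A_1-A_2\|\le\epsilon, \tag{3}
$$
with independent $2p\times2q$ standard Gaussian matrices $\Xi_k$. In particular, $D=\Sigma_1-\Sigma_2$ satisfies $\|D\|\le C\epsilon$.

For a pair of matrices $M=(M_1,M_2)$, define the norm
$$
[M]=\|M_1-M_2\|+\epsilon\|M_1\|+\epsilon\|M_2\|,
$$
and define $[M]_F$ in the same way with the Frobenius norm. Let $P=(P_1,P_2)$ be a pair of $p\times p$ matrices with $[P]_F\le C\epsilon$, and put $P_t'=A_t^\top P_tA_t$. For symmetric $M_1,M_2$, the variable
$$
\langle P_1,A_1\Xi_kM_1\Xi_k^\top A_1^\top\rangle-\langle P_2,A_2\Xi_kM_2\Xi_k^\top A_2^\top\rangle \tag{4}
$$
is a quadratic form in $\Xi_k$ with matrix $P_1'\otimes(M_1-M_2)+(P_1'-P_2')\otimes M_2$. This matrix has Frobenius norm at most $C[M]_F$ and operator norm at most $C[M]$.

**Lemma 1.** *With probability at least $1-Ce^{-cnp}$,*
$$
c(\Gamma+\epsilon^2I)\preceq\tilde\Gamma\preceq CI,\qquad \frac{c\epsilon^2}{nq}\le v\le\frac C{N_m}\le\frac C{nq}.
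$$

*Proof.* Let $\chi=\epsilon^2+\lambda_m(\Gamma)$. We first show that $\tilde\Gamma\asymp\Gamma+\chi I$ as quadratic forms. If $m\le q$, interlacing gives $\lambda_m(\Gamma)\ge1/K$, and the claim is immediate.

Let $m>q$, so that $q<n_0p$. By (3) and (F1),
$$
\mathbf X=(I\otimes\Sigma_1^{1/2})\,\Xi\,\Gamma^{1/2}+\mathbf E,\qquad\|\mathbf E\|\le C\epsilon\sqrt{n_0p}, \tag{5}
$$
where $\Xi$ is an $n_0p\times2q$ standard Gaussian matrix. Put $\Xi'=\Xi/\sqrt{n_0p}$. Then
$$
y^\top\hat\Gamma y+\epsilon^2|y|^2\asymp|\Xi'\Gamma^{1/2}y|^2+\epsilon^2|y|^2\quad\text{for all }y .
$$
Let $Q$ project onto the leading $\min(m,2q)$ eigenvectors of $\Gamma$. Since $m\le(1-\eta)n_0p$, (F1) gives $\|\Xi'\|\le C$, and $|\Xi'y|\ge c|y|$ on the range of $Q$. Hence $\hat\Gamma+\epsilon^2I\preceq C(\Gamma+\epsilon^2I)$, with a reverse inequality on the range of $Q$. The Courant–Fischer formula gives $\epsilon^2+\lambda_m(\hat\Gamma)\asymp\chi$.

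For general $y$ we have $|\Gamma^{1/2}(I-Q)y|^2\le\chi|y|^2$. Therefore
$$
|\Gamma^{1/2}Qy|\le C|\Xi'\Gamma^{1/2}Qy|\le C|\Xi'\Gamma^{1/2}y|+C\chi^{1/2}|y|,
$$
which proves the claim.

The $l$th smallest eigenvalue of $\Gamma$ is at most $K\omega_l$. Thus
$$
cN_m/n\le\operatorname{tr}(\Gamma+\chi I)^{-1}\le2q/\epsilon^2 .
$$
Together with $N_m\ge nq/(4K)$, this gives the bounds on $v$. ∎

From now on we condition on $\mathcal I_0$, on the event of Lemma 1. Put $c_t=\operatorname{tr}(W_t\Gamma_t)$ and $M_t=B_tW_tB_t^\top/c_t$.

**Lemma 2.** *Let $1\le x\le3\log p$ and $vx\le\epsilon^2$. With probability at least $1-Ce^{-x}$,*
$$
c_t\asymp T,\qquad|c_1-c_2|\le C\epsilon T,\qquad[M]_F\le CT^{-1/2},\qquad[M]\le C(T\epsilon)^{-1}.
$$

*Proof.* Let $J=\operatorname{diag}(I_q,-I_q)$ and $M_t^0=B_tV_tB_t^\top$. The key identity is
$$
\operatorname{diag}(V_1,-V_2)=\tfrac12(J\tilde\Gamma^{-1}+\tilde\Gamma^{-1}J). \tag{6}
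$$
It shows that $M_1^0-M_2^0$ is the symmetric part of $\Gamma^{1/2}J\tilde\Gamma^{-1}\Gamma^{1/2}$. By Lemma 1, $\|\tilde\Gamma^{-1/2}\Gamma^{1/2}\|\le C$ and $\|\tilde\Gamma^{-1/2}\|\le C/\epsilon$. Also $\|\tilde\Gamma^{-1/2}\|_F^2=T$. It follows that
$$
[M^0]_F\le C\sqrt T,\qquad[M^0]\le C/\epsilon. \tag{7}
$$

Multiplying (6) by $\tilde\Gamma$ and taking traces gives $\operatorname{tr}(V_1\tilde\Gamma_{11})=\operatorname{tr}(V_2\tilde\Gamma_{22})$. Since $\tilde\Gamma_{tt}\asymp I$ and $\operatorname{tr}V_1+\operatorname{tr}V_2=T$, both $\operatorname{tr}V_1$ and $\operatorname{tr}V_2$ are of order $T$.

The mean of $\gamma$ is $\gamma_0=\operatorname{tr}(M_1^0-M_2^0)$, and $|\gamma_0|\le C\sqrt{qT}$ by (7). Apply (F2) to (4) with $P_t=I/p$, and also to $g_t$. Using $vx\le\epsilon^2$ and (A1), we obtain
$$
|\gamma-\gamma_0|\le C\sqrt{Tx/n},\qquad|g_t/\operatorname{tr}\Gamma_t-1|\le C\sqrt{x/(nq)}\le1/2 .
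$$
The multiple of $I$ added to $V_t$ is thus at most $C\sqrt{T/q}\le C/\epsilon$. So (7) also holds with $W_t$ in place of $V_t$, and $c_t\asymp T$. Moreover,
$$
|c_1-c_2|\le|\gamma-\gamma_0|+C|\gamma|\sqrt{x/(nq)}\le CT\sqrt{vx}\le C\epsilon T .
$$
The bounds on $M$ follow on dividing by $c_1$ and $c_2$, whose ratio is $1+O(\epsilon)$. ∎

Let $S_t$ be the average of $X_k^{(t)}W_tX_k^{(t)\top}/c_t$ over $\mathcal I_2$ or over $\mathcal I_3$. Its conditional mean is $\Sigma_t$. Let $P$ be determined by the earlier groups, with $[P]_F\le C\epsilon$, and let $1\le y\le\epsilon^2/v$. On the event of Lemma 2, (4) and (F2) show that, with probability at least $1-2e^{-y}$,
$$
|\langle P_1,S_1-\Sigma_1\rangle-\langle P_2,S_2-\Sigma_2\rangle|\le C(\sqrt{vy}+vy/\epsilon)\le C\sqrt{vy}. \tag{8}
$$
The choices $P=(\epsilon Q,0)$ and $P=(0,\epsilon Q)$ give the same bound for $\epsilon|\langle Q,S_t-\Sigma_t\rangle|$ whenever $\|Q\|_F\le C$.

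Fix $i<j$, and let $\mathcal J=\{1,\dots,p\}\setminus\{i,j\}$. Let $R_t$ be the inverse of the $\{i,j\}$ block of $\Omega_t$, and put $U_t=\Omega_t(e_i,e_j)R_t$. The rows $i,j$ of $U_t$ form the identity, and the rows of $\Sigma_tU_t$ in $\mathcal J$ vanish. Also $U_t^\top\Sigma_tU_t=R_t$ and $f(R_t)=\rho_{t,ij}$. The columns of $U_t$ are $2s$-sparse, and $\|D\|\le C\epsilon$ implies $[U]+[R]\le C\epsilon$. In particular, $|\delta_{ij}|\le C\epsilon$. Put
$$
b_1=\sqrt{s\log p/(nq)},\qquad b_2=\min\{\epsilon,\sqrt{vs\log p}\}.
$$
Lemma 1 and (A1) give $c\epsilon b_1\le b_2\le Cb_1$.

**Lemma 3.** *On the event of Lemma 2, except with probability $Cp^{-3}$, the errors $E_t=\hat U_t-U_t$ satisfy $\|E_1\|\le Cb_1$ and $\|E_1-E_2\|\le Cb_2$.*

*Proof.* We begin with a standard Lasso argument. Let $\beta^*$ be $4s$-sparse and supported on $\mathcal J$. Suppose that, on $\mathcal J$,
$$
\bar S_t\beta^*-g=z+z',\qquad|z|_\infty\le\lambda/2,\qquad|z'|\le C\sqrt s\,\lambda .
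$$
Moving from $\beta^*$ to $\beta^*+h$ increases the objective by at least
$$
\tfrac12h^\top\bar S_th+\tfrac12\lambda|h|_1-C\sqrt s\,\lambda|h| .
$$
If this is nonpositive, then $|h|_1\le C\sqrt s|h|$. The matrix $\bar S_t$ dominates a constant multiple of the sample second moment of $n_tq$ independent $N(0,\Sigma_t)$ vectors, except with probability $Ce^{-cnq}$. So (F3) and (A1) give $h^\top\bar S_th\ge c|h|^2$. Hence a minimizer exists, and every minimizer is within $C\sqrt s\,\lambda$ of $\beta^*$.

Let $u_t$ be the column of $U_t$ for node $a$. For the first regression take $\beta^*=e_a-u_1$, $z=-(\bar S_1-\Sigma_1)u_1$ and $z'=0$. By (F2), $|z|_\infty\le C\sqrt{\log p/(nq)}$. This gives $\|E_1\|\le Cb_1$.

For the second regression take $\beta^*=u_2-u_1$, which lies in the ball of radius $C_0\epsilon$. The projection ensures $\|E_1-E_2\|\le C\epsilon$. This suffices unless $v\log p\le c\epsilon^2$, which we now assume.

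Let $\theta_t=\operatorname{tr}S_t/p$ on $\mathcal I_2$. By (8), $|\theta_1-\theta_2|+\epsilon|\theta_t-1|\le C\sqrt{v\log p}$. Since
$$
\hat D=(S_1-S_2)/\theta_1+(1/\theta_1-1/\theta_2)S_2,
$$
another application of (8), with $y=4\log p$, gives $|(\hat D-D)\hat u_{1a}|_\infty\le C\sqrt{v\log p}$. On $\mathcal J$ we have $\Sigma_2\beta^*=Du_1$, and so
$$
\bar S_2\beta^*-\hat D\hat u_{1a}=\big\{(\bar S_2-\Sigma_2)\beta^*-(\hat D-D)\hat u_{1a}\big\}-D(\hat u_{1a}-u_1).
$$
Because $\epsilon^2/(nq)\le Cv$, the term in braces has maximum norm at most $C\sqrt{v\log p}$. The last term has Euclidean norm at most $C\epsilon b_1\le C\sqrt{vs\log p}$. The Lasso argument applies, and the projection does not increase the error. ∎

**Lemma 4.** *Let $F(Q)=f(Q_1)-f(Q_2)$. On the set $[Q-R]\le c\epsilon$, the first two derivatives of $F$ satisfy*
$$
|F'(Q)(G)|\le C[G],\qquad|F''(Q)(G,G')|\le C[G][G']/\epsilon .
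$$

*Proof.* On this set $\|Q_1-Q_2\|\le C\epsilon$, and $f$ has three bounded derivatives on the segment from $Q_1$ to $Q_2$. The first bound follows from
$$
F'(Q)(G)=\langle\nabla f(Q_1),G_1-G_2\rangle+\langle\nabla f(Q_1)-\nabla f(Q_2),G_2\rangle .
$$
The same telescoping bounds the second derivative by
$$
C\big(\|G_1-G_2\|\|G_1'\|+\|G_2\|\|G_1'-G_2'\|+\epsilon\|G_2\|\|G_2'\|\big),
$$
which is at most $C[G][G']/\epsilon$. ∎

## C Proofs

### C.1 Proof of Proposition 1

In temporal canonical coordinates, the $q$ pairs of columns are independent. The $l$th pair has covariance $G_l\otimes\Sigma+\operatorname{diag}(1,-1)\otimes\Delta$, where $G_l$ is the $2\times2$ correlation matrix with off-diagonal entry $\sigma\tau_l$. The matrix $G_l^{-1/2}\operatorname{diag}(1,-1)G_l^{-1/2}$ has trace zero and determinant $-\kappa_l^2$, so its eigenvalues are $\pm\kappa_l$. Multiplying the pair by $G_l^{-1/2}$ and rotating to the eigenvectors gives the result. ∎

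### C.2 Proof of Theorem 1

If $vx>c\epsilon^2$, the truncation and Lemma 1 give an error of at most $C\epsilon\le C\varrho(N_m,x)$. So assume $vx\le c\epsilon^2$.

Neither $\hat\delta_{ij}$ nor $\hat\psi_k$ changes when every $R_t^{(k)}$ is divided by $c_t$, and we do so from now on. The mean of $\hat R_t$ given the first three groups is
$$
\mu_t=\hat U_t^\top\Sigma_t\hat U_t=R_t+E_t^\top\Sigma_tE_t .
$$
The cross terms vanish because $E_t$ is supported on the rows in $\mathcal J$. Lemma 3 gives the first bound below. For the second, apply (8) with $P_t=\hat u_{ta}\hat u_{ta'}^\top$ for $a,a'\in\{i,j\}$, which is allowed because $[\hat U]\le C\epsilon$. With probability at least $1-Ce^{-x}$,
$$
[\mu-R]\le C(b_1b_2+\epsilon b_1^2)\le Cb_1b_2,\qquad[\hat R-\mu]\le C\sqrt{vx}. \tag{9}
$$
Both bounds are small multiples of $\epsilon$. By Lemma 4,
$$
|F(\hat R)-\delta_{ij}|\le C(\sqrt{vx}+b_1b_2)\le C\varrho(N_m,x).
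$$
The truncation does not increase the error. ∎

### C.3 Proof of Theorem 2

Let $\Gamma^0$ have identity diagonal blocks and off-diagonal blocks $\operatorname{diag}(\tau_l)$, where $1-\tau_l=\omega_l/(4K)$. Its eigenvalues are $1\pm\tau_l$.

For $0<h\le c\epsilon$, Steps 1 and 2 construct a law $\mathbb P_0$ with no change and, for each edge $e$, a law $\mathbb P_e$ whose only change is $|\delta_e|=h$. They satisfy
$$
\mathrm{KL}(\mathbb P_e,\mathbb P_0)\le CN_{m_+}h^2. \tag{10}
$$

*Step 1: the case $m_+>2q$.* Use the model of Proposition 1 with $\Gamma=\Gamma^0$ and $1-\sigma=\epsilon^2/(16K)$. Suppose $\|\Sigma-I\|\le1/4$ and $\|\Delta\|\le c\epsilon$.

The spatial discrepancy is $2(1-\sigma)\|\Sigma\|\le\epsilon^2$. The diagonalization in Section C.1 shows that $\boldsymbol\Sigma\succeq0$, because $\Sigma\pm(1-\sigma^2)^{-1/2}\Delta\succeq0$. Also $\kappa_l^2\le4K/\omega_l\le4K/\epsilon^2$, so $\kappa_l\|\Delta\|$ is small.

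Take $\Sigma=I$. Under $\mathbb P_0$ let $\Delta=0$, and for $e=(i,j)$ let $\Delta=\frac h2(e_ie_j^\top+e_je_i^\top)$. These laws belong to $\mathcal P$, and the divergence is at most $Cnh^2\sum_l\kappa_l^2\le CN_{m_+}h^2$.

*Step 2: the case $m_+\le2q$.* Here we hide the canonical directions by making $\Gamma$ random. Put $m'=\lceil(1+\eta/2)np\rceil$ and $l_*=2q+1-m'$. Then $l_*\ge\eta np/2$, and $l_*\ge q$ if $np\le q/2$. Hence
$$
N_{m_+}\ge n\min(l_*,q)/\omega_{l_*}\ge cnq/\omega_{l_*}. \tag{11}
$$

Let $L=I+\Upsilon/(40\sqrt q)$, where $\Upsilon$ is a $2q\times2q$ standard Gaussian matrix, and let $\Gamma=L^\top\Gamma^0L$. By (F1), $\|L-I\|\le1/10$ except with probability $2e^{-cq}$. On this event the eigenvalues of $\Gamma_1,\Gamma_2$ lie in $[1/2,2]$. For $l\le q$, the $l$th smallest eigenvalue of $\Gamma$ is at most $1.21\,\omega_l/(4K)$. The $l$th gap of $\Gamma$ is at most twice this, and hence at most $\omega_l$.

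For $e=(i,j)$, let $G$ equal $I_p$ except that $G_{ji}=h$ and $G_{jj}=\sqrt{1-h^2}$. Under $\mathbb P_0$ let $G=I$. Take $\Sigma_1=I$, $\Sigma_2=GG^\top$ and $\Sigma_{21}=G$. The spatial discrepancy is $\|G-I\|^2\le2h^2$. So the parameters belong to $\mathcal P$ on the event above, and under $\mathbb P_e$ the only change is $|\delta_e|=h$.

The stacked data of all $n$ subjects can be generated as follows. Draw an $np\times2q$ standard Gaussian matrix $\Xi$, and put $Y=\Xi(\Gamma^0)^{1/2}$. Form $YL$, and multiply its last $q$ columns by $I+\mathcal E$, where $\mathcal E=I_n\otimes(G-I)$.

Now condition on $\Xi$ and integrate over $L$. The columns of $YL$ are independent, with distributions
$$
N(Ye_l,\Lambda),\qquad\Lambda=YY^\top/(1600q).
$$
The leading $\max(m',q)$ eigenvalues of $\Gamma^0$ are at least $\omega_{l_*}/(4K)$, and their number is at least $(1+\eta/2)np$. By (F1), outside a set of $\Xi$ of probability $Ce^{-cq}$,
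$$
c\,\omega_{l_*}I\preceq\Lambda\preceq CI .
$$
For such $\Xi$ we have $\|\Lambda^{-1/2}\mathcal E\Lambda^{1/2}\|\le Ch/\epsilon\le1/4$. The formula for the divergence between Gaussian laws then bounds the conditional divergence by
$$
C\|\Lambda^{-1/2}\mathcal EY\|_F^2+Cq\|\Lambda^{-1/2}\mathcal E\Lambda^{1/2}\|_F^2\le\frac{Cq\|\mathcal E\|_F^2}{\omega_{l_*}}\le\frac{Cnqh^2}{\omega_{l_*}} .
$$
By (11), this is (10) conditionally on $\Xi$. Since $q\ge p/2$, the exceptional sets of $\Xi$ and $L$ alter the probabilities below by at most $Ce^{-cp}$.

*Step 3: consequences of (10).* Take $h=c\min(\epsilon,N_{m_+}^{-1/2})$. By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_{(1,2)}$ are within $1/4$ in total variation. The two-point bound gives part (i) with the first term of $\varrho$.

For part (ii), take $h=c_\beta\min\{\epsilon,(\log p/N_{m_+})^{1/2}\}$, and choose $e$ uniformly among the $\ell$ edges. Guess $e$ by picking a rejected edge at random. The probability of making a wrong pick equals the FDR. So the guess is right with probability at least $\mathbb P(e\text{ is rejected})-\alpha-Ce^{-cp}$. By Fano's inequality, it is right with probability at most
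$$
(Cc_\beta^2\log p+\log2)/\log\ell+Ce^{-cp}.
$$
Part (ii) follows on choosing $c_\beta$ small.

*Step 4: the second term of $\varrho$.* This term is at most a constant times the first when $s\log p\le C\sqrt{nq}$. Under (A2), that includes the case $m_+\le2q$. So assume $m_+>2q$ and $s\le p^{1/2-\eta}$.

In the model of Step 1, let $\mathcal S$ be a uniformly chosen subset of $\{3,\dots,p\}$ of size $s-2$, with indicator vector $\iota$. Put
$$
\Sigma=I+a_1(e_1\iota^\top+\iota e_1^\top),\qquad\Delta=a_2(e_2\iota^\top+\iota e_2^\top),
$$
$$
a_1^2=\frac{c'\log p}{nq},\qquad a_2^2=c'\min\Big(\frac{\epsilon^2}s,\frac{\log p}{N_{m_+}}\Big),
$$
where $c'$ is small. These parameters belong to $\mathcal P$. The conditional covariance of regions 1 and 2 given the rest is $I_2-(s-2)(a_1,\pm a_2)^\top(a_1,\pm a_2)$, with the sign depending on the scan. Hence $|\delta_{12}|\ge2(s-2)a_1a_2$, which has the order of the second term of $\varrho$.

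By Proposition 1, the data are equivalent to $2nq$ independent vectors with covariances $I+w\iota^\top+\iota w^\top$, where $w=a_1e_1\pm\kappa_la_2e_2$ and $s|w|^2\le Cc'$. Under $N(0,I)$, the product of the likelihood ratios of $N(0,I+Q)$ and $N(0,I+Q')$ has mean $\det(I-QQ')^{-1/2}$. For two supports with $\nu$ common elements, this equals $(1-\nu|w|^2)^{-1}\le e^{2\nu|w|^2}$.

The overlap $\nu$ is hypergeometric, so its exponential moments are at most the binomial ones. The chi-square divergence of the mixture from $\mathbb P_0$ therefore satisfies
$$
1+\chi^2\le\mathbb E\,p^{Cc'\nu}\le\exp\{s^2p^{Cc'}/(p-2)\}.
$$
The right side tends to one if $Cc'<2\eta$. The two-point bound, applied to $\mathbb P_0$ and the mixture, gives the second term. Taking the larger of the two bounds proves (i). Steps 1 and 4 use a fixed $\Gamma$, which proves the last assertion. ∎

### C.4 Proof of Corollary 1

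The lower bound is Theorem 2(i). For the upper bound, apply Theorem 1 with $\eta/8$ in place of $\eta$, with $n_1=n_2=n_3=\lceil\eta n/8\rceil$, and with $x$ a large constant. Then $n_0\ge(1-3\eta/4)n$, and so $m\ge\lfloor(1-\eta)np\rfloor$. ∎

### C.5 Proof of Theorem 3

Let $\psi_k=F'(\mu)(R^{(k)})$ for $k\in\mathcal I_3$, and note that $\hat\psi_k=F'(\hat R)(R^{(k)})$. Since $f$ is scale invariant, $F'(\mu)(\mu)=0$. Given the first three groups, the $\psi_k$ are therefore i.i.d. centered Gaussian quadratic forms. Let $\bar\psi$ be their average, and put $\sigma^\circ=n_3^{-1}(\sum\psi_k^2)^{1/2}$.

By Lemma 2, (4) and (F2), the variables $[R^{(k)}-\mu]/\sqrt{nv}$ have uniformly exponential tails. Truncate them at $n^{1/3}$ and apply Bernstein's inequality to their squares. This gives
$$
\sum_{k\in\mathcal I_3}[R^{(k)}-\mu]^2\le Cn^2v,
$$
except with probability $Cne^{-cn^{1/3}}=o(p^{-3})$.

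With probability $1-O(1/p)$, this bound and (9) with $x=3\log p$ hold for all edges. On this event the truncation of $\hat\delta_{ij}$ is inactive. Lemma 4 and (A3) give $\sigma^\circ\le C\sqrt v$ and
$$
|\hat\delta_{ij}-\delta_{ij}-\bar\psi|\le C(b_1b_2+v\log p/\epsilon)\le C\sqrt{v/\log p}, \tag{12}
$$
$$
\frac1{n_3}\Big\{\sum_k(\hat\psi_k-\psi_k)^2\Big\}^{1/2}\le C\sqrt{v\log p}\,\Big(\frac1{\sqrt n}+\frac{\sqrt v}\epsilon\Big)\le C\sqrt{v/\log p}. \tag{13}
$$

*Part (i).* Let $\zeta=v^{1/2}(\log p)^{-1/4}$ and $Z^\circ=\bar\psi/\sigma^\circ$, with $0/0=0$. For a true null hypothesis and large $p$, (12) and (13) give
$$
|Z_{ij}|\le\frac{|\bar\psi|+\zeta/2}{\sigma^\circ+\zeta/2}\le\max(|Z^\circ|,1).
$$
A rejection requires $|Z_{ij}|>1$. So every falsely rejected edge satisfies $P_{ij}^\circ\le P_{ij}$, where $P_{ij}^\circ=2\{1-\Phi(|Z^\circ|)\}$.

Put $\phi(y)=\max_{1\le r\le\ell}r^{-1}1\{y\le\alpha r/(\ell L_\ell)\}$. On our event, the false discovery proportion is at most the sum of $\phi(P^\circ_{ij})$ over the true null hypotheses. The function $\phi$ is a nonnegative combination of the indicators in its definition, and $\int_0^1\phi=\alpha/\ell$. The corresponding normal quantiles are $O(\sqrt{\log p})=o(n^{1/6})$. Hence (F4) gives $\mathbb E\phi(P^\circ_{ij})\le\{1+o(1)\}\alpha/\ell$ uniformly. Summing over edges proves (i).

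*Part (ii).* On the same event, $\hat\sigma_{ij}\le C\sqrt v$ and $|\hat\delta_{ij}-\delta_{ij}|\le C\sqrt{v\log p}$, while $v\le C/N_m$. Every edge in the statement thus has $|Z_{ij}|\ge3\sqrt{\log p}$. Its $p$-value is below $\alpha/(\ell L_\ell)$ for large $p$, so it is rejected.

*Part (iii).* Under (A4) we have $m>2q$ eventually, and $\epsilon\|\Gamma^{-1/2}\|\to0$. In (5), (F2) and a net of the unit sphere give
$$
\|\Xi^\top(I\otimes\Sigma_1)\Xi/(n_0p)-I\|=o_p(1).
$$
Hence $\|\Gamma^{1/2}\tilde\Gamma^{-1}\Gamma^{1/2}-I\|=o_p(1)$, and $T\asymp H$.

Let $Q$ be the symmetric part of $\Gamma^{1/2}J\Gamma^{-1/2}$. A calculation in canonical coordinates gives
$$
\operatorname{tr}Q=0,\qquad\|Q\|_F^2=q+\tfrac12\operatorname{tr}(J\Gamma J\Gamma^{-1})=2H,\qquad\operatorname{tr}\{(\Gamma^{-1})_{tt}\Gamma_t\}=H .
$$
By (6), $\|M_1^0-M_2^0-Q\|_F=o_p(\sqrt H)$. Also $\epsilon\|M_t^0\|_F=o_p(\sqrt H)$. It follows that $\gamma=o_p(\sqrt{qH})$, so that $\|W_t-V_t\|_F=o_p(\sqrt H)$ and $c_t=\{1+o_p(1)\}H$. Together with $c_1/c_2=1+O_p(\epsilon)$, this yields
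$$
\|M_1-M_2-Q/H\|_F+\epsilon\|M_2\|_F=o_p(H^{-1/2}).
$$

Now $\psi_k$ has the form (4) with $P_t=\hat U_t\nabla f(\mu_t)\hat U_t^\top$, and
$$
2\|A_1^\top P_1A_1\|_F^2=2\operatorname{tr}\big[\{\nabla f(\mu_1)\mu_1\}^2\big]=\{1-f(\mu_1)^2\}^2 .
$$
Since $f(\mu_1)=\rho_{1,ij}+o_p(1)$, the conditional variance of $\psi_k$ is $\{1+o_p(1)\}\,2(1-\rho_{1,ij}^2)^2/H$. The standardized moments of $\psi_k$ are bounded. So Lyapunov's theorem applies to $\bar\psi$, and the law of large numbers applies to $\sum\psi_k^2$. The terms (12), (13) and $\zeta$ are all $o_p\{(nH)^{-1/2}\}$, which completes the proof. ∎
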